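# Decoding trees with neural networks – a short proof of the exponential bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider neural networks which recursively unfold a real vector into a tree. A theorem of Hammer says that every finite set of encoded trees can be decoded in this way, but that the number of neurons must grow exponentially with the height, whatever codes are chosen. The known proof of the lower bound rests on estimates of the Vapnik-Chervonenkis dimension, and through them on theorems of Warren, Khovanskii, and Karpinski and Macintyre. We replace these results by one calculus lemma and a dimension count. The same argument covers logistic, Heaviside, and piecewise polynomial neurons with arbitrary real weights.

**Keywords:** Recursive networks, tree decoding, lower bounds, sign patterns, logistic activation function

## 1 Introduction

Terms and formulas can be arbitrarily large, whereas the state of a neural network has a fixed dimension. A recursive decoder bridges this gap by applying one network repeatedly: from the code of a tree it computes the root label and the codes of the subtrees. A single real number has room for any finite amount of information, so one might hope that a small decoder and well-chosen codes suffice.

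Hammer [4, Theorem 8] showed that this hope fails. Decoders exist, but their size is exponential in the height of the trees. This is the central result proved in [4], and the approximation theorem for structured outputs is derived from it there. We prove it in the general form given in the appendix of [4], where the codes are arbitrary.

The difficulty lies in the lower bound. In [4], the decoder is turned into a recurrent architecture which shatters many sequences, and bounds on the Vapnik-Chervonenkis (VC) dimension [8] are quoted. For piecewise polynomial neurons, such bounds come from Warren's theorem [3,11]. For logistic neurons, they come from Karpinski and Macintyre [5]. They pass from sign patterns to connected components of generic intersections of level sets, and they count the components by the theory of Khovanskii [6]. Lotz and Natarajan [9] recently gave a direct proof of Khovanskii's root bound. It uses Sard's theorem, the classification of compact curves, and a reduction to proper maps. We know of no earlier proof of the decoding theorem which avoids this chain of results.

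Our proof works with the finitely many codes themselves. We move each code along a curve and stop shortly before a sign changes or a Jacobian vanishes. Repeating this one step turns many of the codes into regular zeros of a single polynomial map, and linear algebra bounds their number. No VC dimension, auxiliary recurrent network, Sard's theorem, Morse theory, or count of connected components is needed. From analysis we use the inverse function theorem, the basic theorems on ordinary differential equations, and the fact that zeros of a nonzero analytic function on an interval are isolated.

Several ingredients are inherited. Trading a transcendental equation for a Jacobian is Khovanskii's idea [6]. Its logarithmic form appears in [2], and it is used for curve following in [1]. The principle that only $m$ functions on $\mathbb R^m$ matter at a time goes back to Warren [11]. Auxiliary variables for neurons are used in [5], and the enumeration of polynomial branches in [3]. The final dimension count is a standard proof of Bézout's inequality. Our contribution is Lemma 7, which performs both Warren's and Khovanskii's reductions by the same step.

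Section 2 fixes the model, Section 3 states the counting bound, and Section 4 states the decoding theorem. The appendix contains complete proofs.

## 2 Decoding dynamics

We fix a fan-out $k\ge 2$ and a label space $\mathbb R^l$.

**Definition 1** A *tree* is either the empty tree $\perp$, of height $0$, or an expression $a(t_1,\dots,t_k)$ with a label $a\in\mathbb R^l$ and trees $t_i$. The height of the latter is one more than the largest height of the $t_i$.

A map $g=(g_0,\dots,g_k):\mathbb R^m\to\mathbb R^l\times(\mathbb R^m)^k$ and a set $Y\subset\mathbb R^m$ define the partial map

$$g_Y^{\rm dec}(x)=\begin{cases}\perp & x\in Y,\\ g_0(x)\big(g_Y^{\rm dec}(g_1(x)),\dots,g_Y^{\rm dec}(g_k(x))\big)& x\notin Y.\end{cases}$$

A code $x$ is *decoded to $t$ with accuracy $\epsilon$* if $g_Y^{\rm dec}(x)$ has the shape of $t$ and corresponding labels differ by at most $\epsilon$.

**Definition 2** In a *feedforward network*, every non-input neuron applies an activation function to its *net input*, an affine combination of earlier neurons. Each activation is either the logistic function $\sigma(s)=1/(1+e^{-s})$ or *piecewise polynomial*. The latter means that $\mathbb R$ is partitioned into at most $q$ intervals, possibly single points, on each of which the function is a polynomial of degree at most $d$. Here $q,d\ge1$ are constants. A *decoder* is a pair $(g,Y)$ in which $g$ is computed by such a network.

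The identity and the Heaviside function $H$, the indicator of $[0,\infty)$, are piecewise polynomial. As in [4], inputs count as neurons, so a decoder with $N$ neurons has $m\le N$.

Two particular encodings are used in [4].

**Definition 3** With delimiters $b$ and $e$, put

$$w(\perp)=b\perp e,\qquad w(a(t_1,\dots,t_k))=b\,a\,w(t_1)\cdots w(t_k)\,e.$$

For height at most $T$, these words have at most $\Lambda=6k^T$ letters. The *vector code* of a word lists its letters, padded with zeros to length $\Lambda$. Here $b,e,\perp$ are distinct points of $\mathbb R^l$ which are not used as labels. For a fixed finite alphabet, identified with distinct digits in some base $B$, the *real-value code* of $w_1w_2\cdots$ is $\sum_p w_pB^{-p}$.

## 3 Capacity of a code vector

How many different sets of answers can small networks extract from one vector? It is enough to study computations without case distinctions.

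**Definition 4** A *chain* of length $r$ and degree $d$ on $\mathbb R^m$ is a sequence of functions $u_1,\dots,u_r$ of the form

$$u_h=Q_h(x,u_1,\dots,u_{h-1})\quad\text{or}\quad u_h=\sigma\big(Q_h(x,u_1,\dots,u_{h-1})\big),$$

where the $Q_h$ are polynomials of degree at most $d$. The chain *computes* $u_r$. A *sign pattern* of functions $f_1,\dots,f_n$ is the vector of their signs at a point where none of them vanishes.

**Theorem 5** *Assume $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ are each computed by a chain of length at most $r$ and degree $d\ge 1$. Put $L=m(r+1)$. Then the number of their sign patterns is at most*

$$n^m\,d^L\,(14L)^{L^2}.$$

The idea is as follows. Choose one point for each pattern, and regard it as the solution of $m$ equations $x_j=\text{const}$. Release one equation and let the points move. Each approaches one of $n$ obstacles, and we keep those which approach the most popular one. Stopping them at a common level gives an equation which they all satisfy. After $m$ steps, a fraction $n^{-m}$ of the points solve one system, which involves only $m$ chains. The same step then removes the logistic functions one at a time, without losing any more points.

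The bound is coarser than those of [5,11], but it suffices for the decoding theorem.

## 4 Decoding ability

**Theorem 6 (Hammer)** *Assume a finite set of trees of height at most $T$ is given, with distinct codes in $\mathbb R^m$.*

1. *Some decoder with logistic hidden neurons and linear outputs decodes all these trees exactly.*
2. *For vector codes and real-value codes, every accuracy $\epsilon>0$ can be achieved by such a decoder with $2^{O(T)}$ neurons, regardless of the number of trees.*
3. *Assume the set contains all complete binary trees of height $T\ge1$ with labels in $\{0,1\}$. Then every decoder which achieves an accuracy $\epsilon<1/2$ has*
$$N\ge c\,2^{T/4}\,T^{-3/4}=2^{\Omega(T)}$$
*neurons, where $c>0$ depends only on $q$ and $d$.*

For $k>2$, a binary tree is one whose subtrees $t_3,\dots,t_k$ are empty at every node. Item 3 places no restriction on the codes, their dimension, the weights, or $Y$, and different activation functions may be mixed.

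Items 1 and 3 give Theorem 8 of [4]. Item 1 is ordinary interpolation on a finite set, cf. [10]. Item 3 follows from Theorem 5 because each label is computed along a path of at most $T$ copies of the network, whereas there are $2^{2^T-1}$ labelings.

Item 2 is an additional estimate obtained inside the proof in [4]. We include it for completeness, following the bracket counting used there. The other items do not depend on it.

## 5 Conclusions

The exponential cost of decoding follows from a single operation: release an equation, follow the resulting curve, and stop near an obstacle. This operation both selects the few network paths which matter and eliminates their logistic neurons. Since it acts on finitely many regular points, the global topology of the level sets never has to be examined. We have not tried to optimize the constant in the exponent.

## References

[1] D. J. Bates and F. Sottile. Khovanskii–Rolle continuation for real solutions. *Foundations of Computational Mathematics*, 11:563-587, 2011.

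[2] F. Bihan and F. Sottile. New fewnomial upper bounds from Gale dual polynomial systems. *Moscow Mathematical Journal*, 7(3):387-407, 2007.

[3] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131-148, 1995.

[4] B. Hammer. Recurrent networks for structured data – a unifying approach and its properties. *Cognitive Systems Research*, 3(2):145-165, 2002.

[5] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169-176, 1997.

[6] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[7] P. Koiran. VC dimension in circuit complexity. In *Proceedings of the 11th IEEE Conference on Computational Complexity*, 1996.

[8] P. Koiran and E. D. Sontag. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1), 1998.

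[9] M. Lotz and A. Natarajan. Khovanskii's Bézout-type theorem for Pfaffian functions: a self-contained proof, and applications. arXiv:2607.29267, 2026.

[10] E. D. Sontag. Feedforward nets for interpolation and classification. *Journal of Computer and System Sciences*, 45:20-48, 1992.

[11] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167-178, 1968.

## Appendix

### The exchange step

The inverse of $\sigma$ is $\lambda(u)=\ln(u/(1-u))$, and it has the rational derivative $1/(u(1-u))$.

A *system of degree $\Delta\ge1$* is a map $F=(F_1,\dots,F_M)$ in $M$ variables $z$, where each $F_j$ is a polynomial of degree at most $\Delta$, or such a polynomial plus $\lambda(z_j)$. In the second case we call $F_j$ *logarithmic* and restrict the domain to $0<z_j<1$. A point is *regular* for a map if its Jacobian matrix is invertible there.

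**Lemma 7** *Let $S$ be a nonempty finite set of regular points of a system $F$ of degree $\Delta$, and fix $j\le M$. Let $f_1,\dots,f_n$ be analytic on $\mathbb R^M$ and without zeros in $S$. Then there are an index $i$, a number $\delta>0$, and a polynomial $P$ of degree at most $6M\Delta$ with the following property. If $G$ is obtained from $F$ by replacing $F_j$ with*

$$G_j=(f_iP)^2-\delta,$$

*then at least $|S|/n$ points $p\in S$ can be moved to regular points $p'$ of $G$ so that*

- *$G_j(p')=0$, and $F_h(p')=F_h(p)$ for $h\ne j$;*
- *$f_1,\dots,f_n$ have the same signs at $p'$ as at $p$;*
- *distinct points with the same value of $F_j$ remain distinct.*

**Proof:** Let $\Omega$ be the intersection of the domain of $F$ with an open ball $|z|<R$ containing $S$. Let $\omega$ be the product of the factors $z_h(1-z_h)$ over all logarithmic $F_h$. Multiplying each logarithmic row of $DF$ by its factor shows that $\omega\det DF$ is a polynomial of degree at most $M(\Delta+1)$. Hence

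$$P=(R^2-|z|^2)\,\omega^2\det DF$$

is a polynomial of degree at most $2+2M+M(\Delta+1)\le6M\Delta$. It vanishes on the boundary of $\Omega$, and within $\Omega$ it vanishes exactly at the nonregular points.

Put $\varphi_i=(f_iP)^2$ and $U=\{z\in\Omega:\min_i\varphi_i(z)>0\}$. Then $S\subset U$. For every $\eta>0$, the set $\{z\in\Omega:\min_i\varphi_i(z)\ge\eta\}$ is a compact subset of $U$.

For $p\in S$, let $\gamma_p$ be the maximal forward solution in $U$ of

$$\dot\gamma=DF(\gamma)^{-1}\mathbf e_j,\qquad\gamma(0)=p,$$

where $\mathbf e_j$ is the $j$th unit vector. Then

$$F(\gamma_p(t))=F(p)+t\,\mathbf e_j,\tag{1}$$

so $\gamma_p$ is analytic by the inverse function theorem. The curve cannot stay in a compact subset of $U$: it would then exist for all $t\ge0$, and (1) would make $F$ unbounded on that subset. Hence $\inf_t\varphi_i(\gamma_p(t))=0$ for some $i$. One index $i$ serves at least $|S|/n$ points, and we keep only these.

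For each of them, $\varphi_i\circ\gamma_p$ takes all sufficiently small positive values. It is analytic and nonconstant, so it has at most countably many critical values. We can therefore choose one $\delta>0$ which each of these finitely many functions takes, at some time $t_p$, with nonzero derivative. Put $p'=\gamma_p(t_p)$.

At $p'$, the common kernel of the differentials $DF_h$, $h\ne j$, is spanned by $\dot\gamma_p(t_p)$. The differential $DG_j$ does not vanish on this vector, so $p'$ is regular for $G$.

The first listed property follows from (1) and the choice of $t_p$. The second holds because no $f_h$ vanishes in $U$. For the third, assume $p'=\tilde p'$ and $F_j(p)=F_j(\tilde p)$. Then (1) gives $t_p=t_{\tilde p}$, and uniqueness of solutions gives $p=\tilde p$. $\square$

### Proof of Theorem 5

**Proof:** Assume there are $K\ge 1$ sign patterns, and let $S$ contain one point for each. Start with the system $F(x)=x$, which has degree $d$. All systems below will have at most $m+mr=L$ variables. The first $m$ are always $x$, and we regard the $f_i$ as functions of all variables.

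*Replacing the coordinates.* For $j=1,\dots,m$ in turn, apply Lemma 7 to the component $F_j=x_j$ and the functions $f_1,\dots,f_n$. The resulting map $G$ contains one function $f_i$, computed by a chain $u_1,\dots,u_s$ with $s\le r$. To obtain a system again, append $u_1,\dots,u_s$ as new variables, with components

$$u_h-Q_h(x,u_1,\dots,u_{h-1})\quad\text{or}\quad\lambda(u_h)-Q_h(x,u_1,\dots,u_{h-1}),$$

according to the type of $u_h$. Write $u_s$ for $f_i$ in $G_j$, and extend each moved point by the values of the chain at that point.

The extended points are regular. Indeed, let $(\dot z,\dot u)$ lie in the kernel of the new Jacobian. The appended rows are triangular in $\dot u$ with nonzero diagonal, so they force $\dot u$ to be the derivative of the chain in direction $\dot z$. The other rows then read $DG\,\dot z=0$. Hence $\dot z=0$ and $\dot u=0$.

Each step retains at least a fraction $1/n$ of the points. They remain distinct because they keep their sign patterns. After $m$ steps, all components vanish at all remaining points. We thus have a system with at least $K/n^m$ regular zeros and at most $mr$ logarithmic components.

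*Replacing the logarithms.* Apply Lemma 7 to each logarithmic component in turn, now with the single function $f_1=1$. The component is replaced by a polynomial. No point is discarded, and by the third property the points remain distinct regular zeros.

Altogether there are at most $L$ steps, and each turns the degree $\Delta$ into at most $2(1+6L\Delta)\le14L\Delta$. We end with a polynomial map $F:\mathbb R^M\to\mathbb R^M$, $M\le L$, of degree at most $\Delta=d(14L)^L$. It has distinct regular zeros $p_1,\dots,p_\kappa$ with $\kappa\ge K/n^m$.

*Counting the zeros.* Choose polynomials $v_1,\dots,v_\kappa$ such that $v_h$ is $1$ at $p_h$ and $0$ at the other points. Let $\rho$ bound their degrees. The products

$$v_hF^\alpha=v_hF_1^{\alpha_1}\cdots F_M^{\alpha_M},\qquad h\le\kappa,\quad\alpha\in\mathbb N_0^M,$$

are linearly independent. To see this, take a nontrivial linear combination and a coefficient $c_{h,\alpha}\neq0$ with $|\alpha|$ minimal. Expand the combination at $p_h$ in the local coordinates $y=F(z)$. Its homogeneous part of degree $|\alpha|$ is $\sum_{|\beta|=|\alpha|}c_{h,\beta}y^\beta$, which is not zero.

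The products with $|\alpha|\le s$ have degree at most $\Delta s+\rho$. Hence

$$\kappa\binom{s+M}{M}\le\binom{\Delta s+\rho+M}{M}.$$

Letting $s\to\infty$ gives $\kappa\le\Delta^M$. Therefore $K\le n^m\Delta^L=n^md^L(14L)^{L^2}$. $\square$

### Proof of Theorem 6

**Proof of item 1:** Extend the given codes to an injective code $c(\cdot)$ on all subtrees and $\perp$, and put $Y=\{c(\perp)\}$. Number the codes of the nonempty subtrees $x_1,\dots,x_s$ so that $\ell(x_1)<\dots<\ell(x_s)$ for some linear form $\ell$.

Take the hidden neurons $\sigma(C(\ell(x)-\ell(x_j)))$, $j\le s$. As $C\to\infty$, the matrix of their values at $x_1,\dots,x_s$ tends to a triangular matrix with diagonal entries $1/2$. It is therefore invertible for large $C$, and linear outputs can take any prescribed values at these points. Prescribe

$$g\big(c(a(t_1,\dots,t_k))\big)=\big(a,c(t_1),\dots,c(t_k)\big).$$

Induction on the height shows that the decoding is exact. $\square$

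**Proof of item 2:** Let $X$ be the finite set of codes of all suffixes of the given words. Call the code of a suffix which begins with $w(t)$ a *state for $t$*. For $x\in X$ and $p\le\Lambda$, let $w_p$ be the $p$th letter and $x^{(p)}$ the code of $w_pw_{p+1}\cdots$, with zeros after the end of the word. For vector codes these are linear functions of $x$. For real-value codes they are computed by

$$x^{(1)}=x,\qquad w_p=\sum_{j=1}^{B-1}H(Bx^{(p)}-j),\qquad x^{(p+1)}=Bx^{(p)}-w_p.$$

Let the bit $\alpha_p$ indicate that $w_p=b$ and that $w_1\cdots w_p$ contains exactly two more letters $b$ than $e$. For $i\le k$, let $\beta_{ip}$ indicate that $\alpha_p=1$ and $\alpha_1+\dots+\alpha_p=i$. These bits are obtained from $O(\Lambda)$ equality tests and conjunctions, hence from $O(\Lambda)$ Heaviside neurons.

In a state for $a(t_1,\dots,t_k)$, the bit $\beta_{ip}$ marks the start of $w(t_i)$. Hence $g_i(x)=\sum_p\beta_{ip}x^{(p)}$ is a state for $t_i$. Let $g_0(x)$ be the label represented by $w_2$; for real-value codes it is an affine combination of the $H(Bx^{(2)}-j)$. This computation uses $O(\Lambda^2)$ affine combinations, Heaviside neurons, and products.

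Raise each Heaviside bias slightly, so that on $X$ no value changes and no net input of a Heaviside neuron is $0$. Replace $H(s)$ by $\sigma(Cs)$ and, using $\sigma''(1)\ne0$, each product $st$ by

$$\frac{C^2}{\sigma''(1)}\Big(\sigma\big(1+\tfrac{s+t}C\big)-\sigma\big(1+\tfrac sC\big)-\sigma\big(1+\tfrac tC\big)+\sigma(1)\Big).$$

Absorb the intermediate affine combinations into the weights. As $C\to\infty$, the replacements converge uniformly near every argument which occurs. So the finitely many labels and states computed in $T$ recursive steps converge to their exact values.

States for $\perp$ differ from states for nonempty trees in the second letter. Hence, with $Y$ a small neighborhood of the states for $\perp$ and $C$ large, the decoding has accuracy $\epsilon$. The number of neurons is $O(\Lambda^2)=2^{O(T)}$. $\square$

**Proof of item 3:** We count as Koiran [7] does for the selection function, with Theorem 5 in place of a VC bound. A node of the complete binary tree is a word $v=i_1\cdots i_h$ over $\{1,2\}$ with $h<T$. The label decoded there from a code $x$ is

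$$y_v(x)=g_0(g_{i_h}(\cdots g_{i_1}(x)\cdots)).$$

This function is computed by at most $NT$ non-input neurons. (If $l>1$, take one coordinate in which the two labels are $0$ and $1$.)

For every $v$, consider every assignment of one piece to each of these neurons, where a logistic neuron has a single piece. Let each neuron use its assigned formula on all of $\mathbb R$. In the resulting computation form the following *tests*: the output minus $1/2$, and $\pm(s-\theta)$ for each net input $s$ and each finite endpoint $\theta$ of that neuron's pieces. Every test is computed by a chain of length at most $NT+1$ and degree $d$. The total number of tests is

$$n\le2^T\cdot q^{NT}\cdot2qNT=2^{O(NT)}.$$

The set of tests which are nonnegative at a code determines the tree. Indeed, assume the true pieces of the first few neurons on a path are known. Any assignment which agrees with them gives the true net input of the next neuron, so its tests reveal the next piece. Once all pieces are known, the output test reveals the label, because $\epsilon<1/2$.

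Add a small positive constant to all tests, so that the negative values at the finitely many codes remain negative. The $2^{2^T-1}$ codes now have distinct sign patterns. Theorem 5, with $m\le N$ and $L=m(NT+2)\le3N^2T$, yields

$$2^T-1\le m\log_2n+L\log_2d+L^2\log_2(14L)=O\big(N^4T^2\log(2NT)\big).$$

If $N\ge2^T$, there is nothing to prove. Otherwise the right-hand side is $O(N^4T^3)$, and so $N\ge c\,2^{T/4}T^{-3/4}$. $\square$
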